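\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\title{Exact conditions for chi-square approximation of order $n^{-1}$\\ in Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ have mean zero, variance one and characteristic function $\varphi$, and let $W_d$ be the sum of the squares of $d$ independent standardised sums, each of $n$ independent copies of $X$. Gaunt, Pickett and Reinert asked whether $W_d$ approaches its chi-square limit at rate $n^{-1}$ in Wasserstein distance. For every fixed $d$ we find all the laws for which it does. The rate is $O(n^{-1})$ if and only if $\EE X^4<\infty$ and, for some $c,a>0$ and all $t\geq1$, the quantity $1-|\varphi(t)|$ is at least $ct^{-2}$ when $d=1$, at least $ct^{-6}$ when $d=2$, and at least $\exp(-at^4)$ when $d=3$. For $d\geq4$ the moment condition alone is necessary and sufficient. We also determine how much H\"older smoothness of the test functions gives the rate $n^{-1}$ for all laws with a finite fourth moment.
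\end{abstract}

\section{Introduction}

Most statistics with a chi-square limit are, at least approximately, sums of squares of asymptotically normal quantities. Squaring cancels the leading effect of skewness, so one can hope for an error of order $n^{-1}$ in the sample size $n$, rather than the $n^{-1/2}$ of the Berry--Esseen theorem. Squaring does not cancel the effect of discreteness. Whether the faster rate survives therefore depends on the law of the observations, on the number of degrees of freedom and on the test functions. In this paper we work out this dependence for the basic statistic
\[
W_d=\sum_{j=1}^dS_j^2,\qquad S_j=\frac1{\sqrt n}\sum_{i=1}^nX_{ij}.
\]
Throughout, the $X_{ij}$ are independent copies of a random variable $X$ with $\EE X=0$, $\EE X^2=1$ and characteristic function $\varphi$.

Let $\mathcal H_1$ be the class of $1$-Lipschitz functions on $\RR$. For $1<s\leq2$, let $\mathcal H_s$ consist of the differentiable $h\in\mathcal H_1$ with $|h'(x)-h'(y)|\leq|x-y|^{s-1}$. With $Y_d\sim\chi^2_{(d)}$, put
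\[
\Delta_s(n)=\sup_{h\in\mathcal H_s}|\EE h(W_d)-\EE h(Y_d)|.
\]
Then $\Delta_1(n)$ is the Wasserstein distance, and $\Delta_s(n)\leq2\Delta_{s'}(n)$ for $s'\leq s$.

Using Stein's method, Gaunt, Pickett and Reinert \cite{gpr} bounded $|\EE h(W_d)-\EE h(Y_d)|$ by an explicit multiple of $n^{-1}$, uniformly in $d$, when $\EE X^8<\infty$ and $h$ and its first three derivatives are bounded. They noted that six moments and two derivatives suffice for $d=1$, showed by example that some smoothness is needed, and asked whether the rate $n^{-1}$ can be reached in Wasserstein distance. Their symmetry argument was extended to general even functions in \cite{gaunt}, and the moment assumptions were weakened in \cite{gs}. The Wasserstein bounds of these two papers are of order $n^{-1/2}$. For $d=1$ and random signs it is elementary that this order cannot be improved, so the real problem is to decide for which $X$ and $d$ the answer is positive.

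Two other lines of work bear on this problem. In Kolmogorov distance, Esseen \cite{esseen} obtained the rate $n^{-d/(d+1)}$ under a fourth moment condition, and the rate $n^{-1}$ holds for $d\geq5$ by \cite{bg} and \cite{gz}; see \cite{nssu} for recent bounds in terms of the effective dimension. These results make a positive answer natural for $d\geq5$, but they do not reach the rate $n^{-1}$ in lower dimensions. For a single sum, criteria for prescribed rates go back to Ibragimov \cite{ibragimov}, and rates beyond $n^{-1/2}$ involve weak Cram\'er conditions (see \cite{ap}) such as
\begin{equation}\tag{$\mathrm C_\beta$}\label{Cb}
\inf_{t\geq1}\,t^\beta\big(1-|\varphi(t)|\big)>0 .
\end{equation}
The result closest to ours is due to Bobkov \cite{bobkov}. For $\EE X^4<\infty$ and $\beta\geq2$, he showed that \eqref{Cb} is equivalent to a Kolmogorov error $O(n^{-1/2-1/\beta})$ in the one-term Edgeworth approximation of $S_1$, provided that both statements are read up to powers of a logarithm.

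Our main result, Theorem \ref{main}, is a criterion with no such loss, in every dimension. For fixed $X$ and $d$, we have $\Delta_1(n)=O(n^{-1})$ if and only if $\EE X^4<\infty$ and there are $c,a>0$ such that, for all $t\geq1$,
\begin{equation}\label{criterion}
1-|\varphi(t)|\ \geq\ \begin{cases}c\,t^{-2},&d=1,\\ c\,t^{-6},&d=2,\\ \exp(-at^4),&d=3,\\ 0,&d\geq4.\end{cases}
\end{equation}
For example, let $X$ be the standardised version of a variable with the three atoms $0,1,\lambda$. The least $d$ for which the rate holds is $1$ if $\lambda=\sqrt2$, it is $2$ if $\lambda=\ee$, it is $3$ if $\lambda=\sum_{j\geq1}10^{-j!}$, and it is $4$ if $\lambda=2$. We also find how far the smoothness assumption of \cite{gpr} can be relaxed for fixed $d$. Among $s\in[1,2]$, the bound $\Delta_s(n)=O(n^{-1})$ holds for all $X$ with $\EE X^4<\infty$ precisely when $s=2$ for $d=1$, $s\geq3/2$ for $d=2$, $s>1$ for $d=3$, and $s\geq1$ for $d\geq4$.

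The following heuristic explains \eqref{criterion}. If $|\varphi(t)|$ is close to $1$, then for $n$ up to about $(1-|\varphi(t)|)^{-1}$ the sums $S_j$ lie near a lattice of span $2\pi/r$, where $r=t\sqrt n$. In root mean square, the relative error in counting lattice points in a ball of radius about $r$ is of order $r^{-1}$, $r^{-3/2}$, $r^{-2}\sqrt{\log r}$ and $r^{-2}$ in the four cases; the logarithm is due to Jarn\'\i k, see \cite{bd}. Requiring these errors to be $O(n^{-1})$ gives \eqref{criterion}.

The difficulty, which is greatest for $d=2$ and $d=3$, is that a general law can be close to many unrelated lattices at once. For the upper bounds we use only that the peaks of $|\varphi|$, and short sums of them, are well separated. A sum-product argument turns this into a sixth moment estimate with no logarithmic loss. For the lower bounds we choose a peak by an extremal property, and then choose $n$ so that the other peaks cannot cancel it.

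Section 2 contains the mean value estimates, and Section 3 derives upper bounds for $\Delta_s(n)$ from them. In Section 4 we combine these with lower bounds to obtain the criterion and its consequences. The counting lemma and the three lemmas behind the lower bounds are proved in Section 5.

\section{Oscillatory integrals and the peaks of a characteristic function}

In this section and the next, $\EE X^4<\infty$, and $c,C$ are positive constants which depend at most on $\EE X^4$, $d$ and $s$. Fourier transforms are taken with the kernel $\ee^{\ii tx}$. We fix a smooth even $\zeta:\RR\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and we let $\rho_T$ be the function with Fourier transform $\zeta(\cdot/T)$.

Let $\tilde X$ be the difference of two independent copies of $X$, and define $\psi\geq0$ by
\[
\psi(t)^2=1-|\varphi(t)|^2=\EE(1-\cos t\tilde X)=\tfrac12\EE|1-\ee^{\ii t\tilde X}|^2.
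\]
The function $\psi$ is even, continuous and subadditive, with $\psi(t)\leq|t|$ and $1-|\varphi|\leq\psi^2\leq2(1-|\varphi|)$. We write
\[
\varphi_n(\xi)=\varphi(\xi/\sqrt n)^n,\qquad\psi_n(\xi)=\sqrt n\,\psi(\xi/\sqrt n),\qquad\gamma(\xi)=\ee^{-\xi^2/2},
\]
so that $|\varphi_n|\leq\ee^{-\psi_n^2/2}$. By the Cauchy--Schwarz inequality, $|\varphi'(t)|=|\EE X(\ee^{\ii tX}-\varphi(t))|\leq\psi(t)$. Differentiating the $n$-th power therefore gives, for $n\geq8$ and $0\leq l\leq4$,
\begin{equation}\label{derivs}
|\varphi_n^{(l)}(\xi)|\leq C(1+\psi_n(\xi))^4|\varphi(\xi/\sqrt n)|^{n-4}\leq C\ee^{-\psi_n(\xi)^2/8}.
\end{equation}

Put $x_0=4(\EE X^4)^{1/2}$. Since $\EE\tilde X^2=2$ and $\EE\tilde X^4\leq x_0^2/2$,
\begin{equation}\label{mass}
\PP(1\leq|\tilde X|\leq x_0)\geq p:=1/(2x_0^2).
\end{equation}
We fix $t_0\in(0,1/x_0]$, depending only on $\EE X^4$, such that for $|\xi|\leq2t_0\sqrt n$ and $0\leq l\leq4$,
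\begin{gather}
\psi_n(\xi)\geq|\xi|/2,\label{near0}\\
\bigg|\frac{\mathrm d^l}{\mathrm d\xi^l}\bigg\{\varphi_n(\xi)-\gamma(\xi)\bigg(1+\frac{(\ii\xi)^3\EE X^3}{6\sqrt n}\bigg)\bigg\}\bigg|\leq\frac Cn\big(|\xi|^{4-l}+|\xi|^{6+l}\big)\ee^{-\xi^2/4}.\label{edge}
\end{gather}
The first inequality follows from Taylor's formula, and the second is \cite[Theorem 9.10]{br}.

The position of the first substantial peak of $|\varphi|$ away from the origin is measured by
\begin{equation}\label{defN}
\sigma(x)=\sup_{t\geq1}\,t^{-1}\ee^{-x\psi(t)^2},\qquad N=\frac{\sqrt n}{\sigma(c_0n)}\geq\sqrt n,
\end{equation}
where $c_0>0$ depends only on $\EE X^4$ and is chosen in the proof of Lemma \ref{peaks}. Let $j_0=\lceil1/t_0\rceil$. Taking $t=j_0|\xi|/\sqrt n$ in \eqref{defN} and using subadditivity, we get
\begin{equation}\label{sep}
|\xi|\geq j_0^{-1}N\exp\{-j_0^2c_0\psi_n(\xi)^2\}\qquad\text{whenever }|\xi|\geq t_0\sqrt n.
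\end{equation}

Write $Q_k(x)=x_1^2+\dots+x_k^2-x_{k+1}^2-\dots-x_{2k}^2$. The next lemma combines an argument of Solymosi \cite{solymosi} with the Szemer\'edi--Trotter theorem \cite{st}; see Section 5 for the proof.

\begin{lemma}\label{count}
Let $A=-A$ be a finite set of integers. The number of $a\in A^6$ with $Q_3(a)=0$ is at most an absolute constant times $|A+A+A+A|^4$.
\end{lemma}

We apply it to the level sets
\[
B=B(K,R)=\{\xi:\ t_0\sqrt n\leq|\xi|\leq R,\ \psi_n(\xi)\leq K\},\qquad K\geq1,\ R>0.
\]
The use of such sets together with subadditivity goes back to Hal\'asz \cite{halasz}. Let $J_k$ be the Lebesgue measure of $\{\xi\in B^{2k}:|Q_k(\xi)|\leq R\}$.

\begin{lemma}\label{peaks}
Let $L=16j_0\ee^{K^2/100}R/N$. If $L<1$ then $B$ is empty. In all cases,
\[
\mathrm{Leb}(B)\leq CKL,\qquad J_1\leq CK^3(1+R/n)L,\qquad J_3\leq CK^7(1+R/n)L^4.
\]
\end{lemma}

\begin{proof}
Set $C_1=\pi\sqrt{6/p}$ and $c_0=\{80j_0(1+C_1)\}^{-2}$. The first assertion follows from \eqref{sep}, so assume that $L\geq1$.

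We first pass to a single lattice. Let $B_\omega$ be the set of points of $B$ within distance $C_1K$ of $\omega\sqrt n\,\ZZ$. For $\xi\in B^l$ with $l\leq6$, the variable $\sum_i\{1-\cos(\xi_i\tilde X/\sqrt n)\}$ has mean at most $6K^2/n$. By Markov's inequality and \eqref{mass}, with probability at least $p/2$ it is at most $12K^2/(pn)$ and also $1\leq|\tilde X|\leq x_0$. On this event $\xi\in B_\omega^l$ with $\omega=2\pi/|\tilde X|$, because $1-\cos y\geq2\pi^{-2}\operatorname{dist}(y,2\pi\ZZ)^2$. Fubini's theorem now gives, for measurable $E\subset B^l$,
\begin{equation}\label{fubini}
\mathrm{Leb}(E)\leq\frac2p\,\sup_{t_0\leq\omega\leq2\pi}\mathrm{Leb}(E\cap B_\omega^l).
\end{equation}

Fix such an $\omega$. Let $A$ be the set of integers $a$ for which $\omega\sqrt n\,a$ is a nearest point of $\omega\sqrt n\,\ZZ$ to some point of $B_\omega$. Then $A=-A$, and each $a\in A$ satisfies $\omega\sqrt n|a|\leq2R$ and $\psi_n(\omega\sqrt n\,a)\leq(1+C_1)K$. The set $\omega\sqrt n(A+A+A+A)$ lies in $[-8R,8R]$. A non-zero difference of two of its points has modulus at least $t_0\sqrt n$, and $\psi_n$ is at most $8(1+C_1)K$ there. By \eqref{sep}, its modulus is then at least $j_0^{-1}N\ee^{-K^2/100}$. Hence
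\[
|A|\leq|A+A+A+A|\leq1+L\leq2L,
\]
and \eqref{fubini} gives the bound for $\mathrm{Leb}(B)$.

If $\xi\in B_\omega^{2k}$ and $|Q_k(\xi)|\leq R$, then the corresponding $a\in A^{2k}$ satisfies $\omega^2n|Q_k(a)|\leq R+6kC_1KR$. This leaves at most $CK(1+R/n)$ values for the integer $Q_k(a)$. By the Cauchy--Schwarz inequality, $Q_k$ takes no value on $A^{2k}$ more often than it takes the value $0$. It takes that value at most $2|A|$ times for $k=1$, and at most $CL^4$ times for $k=3$ by Lemma \ref{count}. Each $a$ accounts for a set of measure at most $(2C_1K)^{2k}$, so \eqref{fubini} gives the bounds for $J_1$ and $J_3$.
\end{proof}

Let $\|\cdot\|_{q,T}$ denote the $L^q$ norm on $[T/2,2T]$ with respect to the uniform probability measure.

\begin{theorem}\label{meanvalue}
Let $j\in\{2,4\}$. Suppose that $g\in C^j(\RR)$ has compact support, vanishes for $|\xi|\leq t_0\sqrt n$, and satisfies $|g^{(l)}|\leq\ee^{-\psi_n^2/8}$ for $0\leq l\leq j$. Put $U(t)=\int g(\xi)\ee^{-\ii\xi^2/4t}\dd\xi$. Then, for $0<T\leq n$ and $M=T/N$,
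\begin{equation}\label{mv}
\|U\|_{\infty,T}\leq C\min(M,M^j),\qquad\|U\|_{2,T}\leq CM^{1/2},\qquad\|U\|_{6,T}\leq CM^{2/3}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal Df=(f/\xi)'$. If $f\in C^j$ vanishes near $0$ and decays rapidly together with its derivatives, then integration by parts gives
\begin{equation}\label{parts}
\int f(\xi)\ee^{-\ii\xi^2/4t}\dd\xi=(-2\ii t)^j\int\mathcal D^jf(\xi)\,\ee^{-\ii\xi^2/4t}\dd\xi.
\end{equation}
With $g_1=g\,\zeta(\cdot/T)$ and $g_2=(-2\ii T)^j\mathcal D^j(g-g_1)$, we thus have
\[
U(t)=\int\{g_1(\xi)+(t/T)^jg_2(\xi)\}\ee^{-\ii\xi^2/4t}\dd\xi,\qquad|g_1|+|g_2|\leq C\ee^{-\psi_n^2/8}\min\{1,(T/|\xi|)^j\}.
\]
Cut $g_1$ and $g_2$ into pieces according to the least integers $K\geq1$ and $m\geq0$ with $\xi\in B(K,2^mT)$. The piece $(K,m)$ is bounded by $C\ee^{-(K-1)^2/8}2^{-jm}$. For its support, the parameter of Lemma \ref{peaks} is $L=2^mL_K$, where $L_K=16j_0\ee^{K^2/100}M$. Therefore
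\[
\|U\|_{\infty,T}\leq C\sum_KK\ee^{-(K-1)^2/8}\sum_{m\geq0:\,2^mL_K\geq1}2^{(1-j)m}L_K.
\]
The inner sum is at most $2\min(L_K,L_K^j)$, and the first bound follows.

Next let $|f|\leq\mathbf 1_{B(K,R)}$ with $R\geq T$. We substitute $y=1/(4t)$ and insert a Fej\'er kernel:
\[
\frac1T\int_{T/2}^{2T}\bigg|\int f\ee^{-\ii\xi^2/4t}\dd\xi\bigg|^{2k}\dd t\leq CT\int_\RR\bigg(\frac{\sin(Ty/2)}{Ty/2}\bigg)^2\bigg|\int f\ee^{-\ii y\xi^2}\dd\xi\bigg|^{2k}\dd y\leq CJ_k.
\]
The last step holds because, after the power is expanded, integration in $y$ produces the factor $2\pi T^{-1}(1-|Q_k(\xi)|/T)_+$. For $R=2^mT$ we have $1+R/n\leq2^{m+1}$. Minkowski's inequality and Lemma \ref{peaks} now give
\[
\|U\|_{6,T}\leq C\sum_{K,m}\ee^{-(K-1)^2/8}2^{-2m}\big(K^72^{5m}L_K^4\big)^{1/6}\leq CM^{2/3}.
\]
The same sum with $(K^32^{2m}L_K)^{1/2}$ as its last factor bounds $\|U\|_{2,T}$.
\end{proof}

\section{Upper bounds in the squared central limit theorem}

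Theorem \ref{meanvalue} leads to bounds in which the arithmetic of $X$ enters only through the number $N$ of \eqref{defN}. From now on,
\[
\alpha=s+\frac{d-1}2.
\]

\begin{theorem}\label{upper}
Suppose that $\EE X^4<\infty$, and let $1\leq s\leq2$ and $n\geq2$. Then
\[
\Delta_s(n)\leq\begin{cases}C\big(n^{-1}+N^{-\alpha}\big),&d\leq2,\\ C\big(n^{-1}+N^{-2}\sqrt{\log n}\big),&d=3,\ s=1,\\ Cn^{-1},&d=3,\ s>1,\ \text{ or }\ d\geq4,\end{cases}
\]
where $C$ depends only on $\EE X^4$, $d$ and $s$.
\end{theorem}

\begin{proof}
Since $\Delta_s(n)\leq2d$, we may take $n\geq8$. We first estimate the characteristic function of a single square, and then pass to test functions.

\medskip\noindent\textbf{Proof Part I: The characteristic function of a square}\medskip

If a finite signed measure $\nu$ has an integrable Fourier transform, then for $t>0$,
\begin{equation}\label{fresnel}
\int\ee^{\ii tx^2}\nu(\mathrm dx)=\frac{\ee^{\ii\pi/4}}{\sqrt{4\pi t}}\int\hat\nu(\xi)\ee^{-\ii\xi^2/4t}\dd\xi.
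\end{equation}
This is Parseval's identity for $\ee^{-zx^2}$, $\re z>0$, in the limit $z\to-\ii t$.

Write the law of $S_1$ as $\mu_1+\mu_2$, where $\mu_1$ is its convolution with $\rho_{t_0\sqrt n}$. Put
\[
u_k(t)=\int\ee^{\ii tx^2}\mu_k(\mathrm dx)\quad(k=1,2),\qquad u=u_1+u_2,\qquad u_0(t)=(1-2\ii t)^{-1/2}.
\]
These functions are continuously differentiable, and $u^d$ and $u_0^d$ are the characteristic functions of $W_d$ and $Y_d$. Changing the sign of $t$ conjugates them, so we only consider $t>0$.

By \eqref{derivs}, for $0<\delta\leq1$ the functions $\hat\mu_2(\xi)\zeta(\delta\xi)$ and $\hat\mu_2''(\xi)\zeta(\delta\xi)$, divided by a constant, satisfy the hypotheses of Theorem \ref{meanvalue} with $j=4$ and $j=2$ respectively. Apply \eqref{fresnel} to $\mu_2*\rho_{1/\delta}$ and $(x^2\mu_2)*\rho_{1/\delta}$, let $\delta\to0$, and use Fatou's lemma. This shows that
\begin{equation}\label{u2}
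\sqrt t\,u_2(t)\text{ satisfies \eqref{mv} with }j=4,\qquad\sqrt t\,u_2'(t)\text{ satisfies \eqref{mv} with }j=2.
\end{equation}

For $u_1$ we use the Fourier counterpart of the symmetry argument of \cite{gpr}. The kernel in \eqref{fresnel} is even in $\xi$, so only the even part $e_n=\zeta(\cdot/(t_0\sqrt n))\re\varphi_n-\gamma$ of $\hat\mu_1-\gamma$ contributes to $u_1-u_0$. The skewness term in \eqref{edge} is imaginary, and $\gamma$ is exponentially small in $n$ where the cut-off differs from $1$. Hence
\[
|e_n^{(l)}(\xi)|\leq Cn^{-1}|\xi|^{4-l}\ee^{-\xi^2/8},\qquad0\leq l\leq4.
\]
Inserting $e_n$ and $e_n''$ in \eqref{fresnel}, we obtain
\begin{equation}\label{u1}
|u_1-u_0|+|u_1'-u_0'|\leq Cn^{-1}t^{-1/2},\qquad|u_0|+|u_0'|+|u_1|+|u_1'|\leq Ct^{-1/2}.
\end{equation}

For $t\leq1$ we need more. The integral of $|e_n''(\xi)|\zeta(\xi/\sqrt t)$ is at most $Ct^{3/2}/n$. The remainder $f=e_n''\{1-\zeta(\cdot/\sqrt t)\}$ vanishes for $|\xi|\leq\sqrt t$ and satisfies $|\mathcal D^2f|\leq Cn^{-1}\xi^{-2}$, so by \eqref{parts} its oscillatory integral is also at most $Ct^{3/2}/n$. Thus $|u_1'-u_0'|\leq Ct/n$. By \eqref{u2}, $|u_2'|\leq Ct^{3/2}N^{-2}\leq Ct/n$. As $u(0)=u_0(0)$, it follows that
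\begin{equation}\label{smallt}
|u'(t)-u_0'(t)|\leq Ct/n,\qquad|u(t)-u_0(t)|\leq Ct^2/n,\qquad0<t\leq1.
\end{equation}

\medskip\noindent\textbf{Proof Part II: Summation over frequencies}\medskip

Let $G(x)=\PP(W_d\leq x)-\PP(Y_d\leq x)$, so that $\hat G=\ii(u^d-u_0^d)/t$. Below, $T$ runs through $1,2,4,\dots,T_*$, where $T_*$ is the largest power of two not exceeding $n$. For $h\in\mathcal H_s$ we have $\|h-h*\rho_{T_*}\|_\infty\leq C/n$, and so
\[
|\EE h(W_d)-\EE h(Y_d)|\leq\frac Cn+\bigg|\int h'\cdot(G*\rho_{T_*})\bigg|.
\]
Decompose $G*\rho_{T_*}=G_0+\sum_TG_T$, where
\begin{align*}
\hat G_T(t)&=\ii\{\zeta(t/T)-\zeta(2t/T)\}(u^d-u_1^d)/t,\\
\hat G_0(t)&=\zeta(2t)\hat G(t)+\ii\{\zeta(t/T_*)-\zeta(2t)\}(u_1^d-u_0^d)/t.
\end{align*}
We use Carlson's inequality
\begin{equation}\label{carlson}
\|f\|_1\leq C\|\hat f\|_2^{1/2}\|(\hat f)'\|_2^{1/2},
\end{equation}
which follows from the Cauchy--Schwarz inequality with weight $b^2+x^2$, Plancherel's theorem and optimisation in $b$. By \eqref{u1} and \eqref{smallt}, $|\hat G_0|+|\hat G_0'|\leq Cn^{-1}(1+|t|)^{-1}$, and hence $\|G_0\|_1\leq C/n$.

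Let $P_0=\sqrt t\,|u_2|$ and $P_1=\sqrt t\,(|u_2|+|u_2'|)$. Expanding $(u_1+u_2)^d$ and using \eqref{u1}, we find that the $l$-th derivative of $u^d-u_1^d$ is at most $Ct^{-d/2}(P_l+P_l^d)$ in modulus, for $l=0,1$. Thus
\[
\|\hat G_T^{(l)}\|_2\leq CT^{-(d+1)/2}\big(\|P_l\|_{2,T}+\|P_l\|_{2d,T}^d\big).
\]
By H\"older's inequality, $\|P\|_{4,T}^4\leq\|P\|_{2,T}\|P\|_{6,T}^3$, and $\|P\|_{2d,T}^{2d}\leq\|P\|_{\infty,T}^{2d-6}\|P\|_{6,T}^6$ for $d\geq3$. Put $\tau_1=1/2$, $\tau_2=5/4$ and $\tau_d=d-1$ for $d\geq3$. With $M=T/N$, \eqref{u2} now yields
\begin{equation}\label{blocks}
\|\hat G_T^{(l)}\|_2\leq CT^{-(d+1)/2}\times\begin{cases}M^{4-2l},&M\leq1,\\ M^{\tau_d},&M>1,\end{cases}\qquad l=0,1.
\end{equation}

If $d=3$ and $s=1$, the right-hand side is at most $CN^{-2}$ for every $T$. The supports of the $\hat G_T$ have bounded overlap, so \eqref{carlson} gives $\|\sum_TG_T\|_1\leq CN^{-2}\sqrt{\log n}$. This settles that case.

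In the other cases we use $|\int h'G_T|\leq CT^{1-s}\|G_T\|_1$. For $s=1$ this is obvious. For $s>1$ it holds because $G_T*\rho_{T/8}=0$ and $\|h'-h'*\rho_{T/8}\|_\infty\leq CT^{1-s}$. By \eqref{carlson} and \eqref{blocks},
\[
\Delta_s(n)\leq\frac Cn+C\sum_{T\leq N}T^{-\alpha}(T/N)^3+C\sum_{N<T\leq n}T^{-\alpha}(T/N)^{\tau_d}.
\]
If $d\leq2$ then $\tau_d<\alpha<3$, and both sums are at most $CN^{-\alpha}$. In the remaining cases $\alpha>2$, so the first sum is at most $N^{-2}\sum_TT^{2-\alpha}\leq C/n$. The same bound applies to the second sum when $d=3$. When $d\geq4$, the second sum is at most $N^{1-d}\sum_{T\leq n}T^{(d-3)/2}\leq C/n$.
\end{proof}

\section{Necessary and sufficient conditions}

We now show that the conditions suggested by Theorem \ref{upper} cannot be weakened for any law. In this section $X$ and $d$ are fixed and $n\to\infty$.

\begin{theorem}\label{main}
Let $\EE X=0$ and $\EE X^2=1$. Then $\Delta_1(n)=O(n^{-1})$ if and only if $\EE X^4<\infty$ and one of the following holds:
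\begin{enumerate}
\item[(a)] $d=1$ and $X$ satisfies $(\mathrm C_2)$;
\item[(b)] $d=2$ and $X$ satisfies $(\mathrm C_6)$;
\item[(c)] $d=3$ and, for some $a>0$, we have $1-|\varphi(t)|\geq\exp(-at^4)$ for all $t\geq1$;
\item[(d)] $d\geq4$.
\end{enumerate}
\end{theorem}

For one and two degrees of freedom, slower rates and smoother test functions can be treated at the same time.

\begin{theorem}\label{power}
Suppose that $\EE X^4<\infty$, $d\leq2$ and $1\leq s<(5-d)/2$, so that $\alpha<2$. Let $\beta\geq2\alpha/(2-\alpha)$. Then $\Delta_s(n)=O(n^{-\alpha(1/2+1/\beta)})$ if and only if \eqref{Cb} holds.
\end{theorem}

Call $X$ \emph{lattice} if $\psi(t)=0$ for some $t>0$. Such laws attain the worst order allowed by Theorem \ref{upper}.

\begin{theorem}\label{lattice}
Let $X$ be lattice with $\EE X^4<\infty$. If $d\leq2$ and $1\leq s<(5-d)/2$, then $\limsup n^{\alpha/2}\Delta_s(n)$ is positive and finite. If $d=3$, then $\limsup n(\log n)^{-1/2}\Delta_1(n)$ is positive and finite.
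\end{theorem}

Since $N\geq\sqrt n$, Theorems \ref{upper} and \ref{lattice} identify the smoothness needed for a bound that covers all laws.

\begin{corollary}\label{smooth}
Let $1\leq s\leq2$. The estimate $\Delta_s(n)=O(n^{-1})$ holds for every $X$ with $\EE X^4<\infty$ if and only if $d=1$ and $s=2$, or $d=2$ and $s\geq3/2$, or $d=3$ and $s>1$, or $d\geq4$.
\end{corollary}

For laws with three atoms the criterion is Diophantine. We write $\langle x\rangle$ for the distance from $x$ to $\ZZ$. The short proof is in Section 5.

\begin{corollary}\label{atoms}
Let $X$ be the standardised version of a variable whose support consists of three distinct points $0,1,\lambda$. For $d=1$, $2$ and $3$ respectively, $\Delta_1(n)=O(n^{-1})$ if and only if there are $c,a>0$ such that, for all integers $q\geq1$,
\[
\langle q\lambda\rangle\geq c\,q^{-1},\qquad\langle q\lambda\rangle\geq c\,q^{-3},\qquad\langle q\lambda\rangle\geq\exp(-aq^4).
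\]
\end{corollary}

\begin{remark}
The examples in the Introduction follow. The number $\sqrt2$ is badly approximable. The number $\ee$ is not, but it has irrationality exponent $2$. Liouville's number $\lambda=\sum_j10^{-j!}$ fails the second condition. It satisfies the third, since comparison with its partial sums gives $\langle q\lambda\rangle\geq\exp(-C\log^2(2q))$. Rational numbers fail all three conditions.
\end{remark}

\begin{remark}
Unless $\EE X^3=0$ and $\EE X^4=3$, the order $n^{-1}$ in Theorem \ref{main} is exact. Let $\theta$ be uniform on the unit sphere of $\RR^d$ and take $h(w)=\EE\cos(v\theta_1\sqrt w)$, which is Lipschitz on $[0,\infty)$. Expanding $\log\varphi$ to fourth order shows that $n\{\EE h(W_d)-\EE h(Y_d)\}$ tends to
\[
\ee^{-v^2/2}\bigg\{\frac{(\EE X^4-3)v^4}{24}\,\EE\sum_j\theta_j^4-\frac{(\EE X^3)^2v^6}{72}\,\EE\Big(\sum_j\theta_j^3\Big)^2\bigg\},
\]
which is non-zero for some $v$.
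\end{remark}

\begin{remark}
Our constants are not explicit and may grow with $d$, whereas those of \cite{gpr} are explicit and bounded in $d$. Our lower bounds are proved along subsequences of $n$, which is what the equivalences require.
\end{remark}

\noindent\emph{Proof of Theorems \ref{main}, \ref{power} and \ref{lattice}.} We deal with sufficiency first, and then with each obstruction in turn. The three lemmas stated along the way are proved in Section 5.

\medskip\noindent\textbf{Proof Part I: Sufficiency, and the moment condition}\medskip

Under \eqref{Cb} we have $\sigma(x)\leq\sup_{t>0}t^{-1}\exp(-cxt^{-\beta})=O(x^{-1/\beta})$, and so $N^{-1}=O(n^{-1/2-1/\beta})$. The restriction on $\beta$ in Theorem \ref{power} says that $\alpha(1/2+1/\beta)\leq1$. Under condition (c), splitting the supremum in \eqref{defN} at $at^4=\frac12\log x$ gives $\sigma(x)\leq\max\{\ee^{-\sqrt x},(2a/\log x)^{1/4}\}$ for $x>1$, and so $N^{-2}\sqrt{\log n}=O(n^{-1})$. All the upper bounds in the three theorems now follow from Theorem \ref{upper}.

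\begin{lemma}\label{fourth}
Let $\EE X=0$, $\EE X^2=1$ and $d\geq1$. If $\Delta_1(n)=O(n^{-1})$, then $\EE X^4<\infty$.
\end{lemma}

We may therefore assume that $\EE X^4<\infty$. Cases (a) and (b) of Theorem \ref{main} are then the case $s=1$, $\beta=2\alpha/(2-\alpha)$ of Theorem \ref{power}.

\medskip\noindent\textbf{Proof Part II: One dominant peak, for $d\leq2$}\medskip

\begin{lemma}\label{onepeak}
There is an absolute constant $\delta_0>0$ with the following property. Let $\EE X^4<\infty$, $d\leq2$ and $1\leq s\leq2$. Consider a sequence of pairs $(n,t)$ with $n\to\infty$ and $t\geq t_0$, put $r=t\sqrt n$, and suppose that
\begin{enumerate}
\item[(i)] $n\psi(t)^2$ is bounded and $\sqrt n\,(\psi^2)'(t)\to0$;
\item[(ii)] $\psi(v)\geq\psi(t)$ for $t_0\leq v\leq t$;
\item[(iii)] $\int_{t_0\sqrt n\leq\xi\leq3r/4}|\varphi_n(\xi)|\dd\xi\leq\delta_0$;
\item[(iv)] $|\re\varphi(t)^n|\geq\frac12|\varphi(t)|^n$.
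\end{enumerate}
Then $\liminf r^\alpha\Delta_s(n)>0$ along the sequence.
\end{lemma}

For any $t$ and $n'$, condition (iv) holds for $n=n'$ or for $n=2n'$, since $|\cos x|<1/2$ implies $\cos2x<-1/2$.

If $X$ is lattice, let $t$ be the least positive zero of $\psi$. Then (i) and (ii) are trivial, (iii) holds for all large $n$, and (iv) holds for infinitely many $n$. Hence $\limsup n^{\alpha/2}\Delta_s(n)>0$. This proves Theorem \ref{lattice} for $d\leq2$, and Theorem \ref{power} for lattice laws.

Now let $X$ be non-lattice and suppose that \eqref{Cb} fails. The function $F(v)=v^\beta\psi(v)^2$ is positive on $[t_0,\infty)$ and has infimum $0$. Since $\psi(v)+\psi(v+t_0)\geq\psi(t_0)\geq t_0/2$, there are $b_k\to\infty$ with $\psi(b_k)\geq t_0/4$. Let $t$ minimise $F$ on $[t_0,b_k]$. As $k\to\infty$ we have $F(t)\to0$. So $\psi(t)\to0$ and $t$ is eventually an interior point, which gives $(\psi^2)'(t)=-\beta\psi(t)^2/t$.

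Fix $\Lambda\geq1$, put $n'=\lceil\Lambda^2/\psi(t)^2\rceil$, and choose $n\in\{n',2n'\}$ to satisfy (iv). Then (i) holds. Minimality gives (ii), and also
\begin{equation}\label{record}
\psi_n(\xi)\geq\Lambda(r/\xi)^{\beta/2},\qquad t_0\sqrt n\leq\xi\leq r.
\end{equation}
To check (iii), consider the set of $\xi\in[t_0\sqrt n,r]$ with $\psi_n(\xi)\leq K$. It is empty if $K<\Lambda$. If two of its points are at distance $\eta$, then $\psi_n(\eta)\leq2K$. So either $\eta\leq4K$, by \eqref{near0}, or $\eta\geq r(2K)^{-2/\beta}$, by \eqref{record}. The set therefore has measure at most $8K(2K)^{2/\beta}$, and the integral in (iii) is at most
\[
\sum_{K\in\ZZ,\ K\geq\Lambda}8K(2K)^{2/\beta}\ee^{-(K-1)^2/2}.
\]
This is below $\delta_0$ for a suitable $\Lambda=\Lambda(\beta)$. Finally, $t^\beta=F(t)/\psi(t)^2=o(n)$, so $r=o(n^{1/2+1/\beta})$. By Lemma \ref{onepeak}, $n^{\alpha(1/2+1/\beta)}\Delta_s(n)$ is unbounded. This completes the proof of Theorem \ref{power}.

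\medskip\noindent\textbf{Proof Part III: A long progression of peaks, for $d=3$}\medskip

In three dimensions a single peak only produces an error of order $r^{-2}$, which is $O(n^{-1})$. We need the combined effect of many of its multiples.

\begin{lemma}\label{manypeaks}
Let $\EE X^4<\infty$ and $d=3$. Suppose that $\delta>0$ is sufficiently small, that $t_0\leq t\leq(\log(1/\delta))^{1/4}$, and that
\[
\psi(t)\leq\delta,\qquad\psi(v)\geq\delta^{1/16}\quad\text{for }t_0\leq v\leq t/2.
\]
Then there is an integer $n$ with $\lfloor\delta^{-1/2}\rfloor\leq n\leq\delta^{-1}$ and $n\Delta_1(n)\geq c\,t^{-2}\sqrt{\log(1/\delta)}$. The constant $c>0$ and the threshold for $\delta$ depend only on $\EE X^4$.
\end{lemma}

If $X$ is lattice, take $t$ to be the least positive zero of $\psi$ and let $\delta\to0$. This gives the remaining assertion of Theorem \ref{lattice}, and in particular $n\Delta_1(n)$ is unbounded.

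If $X$ is non-lattice and the condition in (c) fails, then the continuous function $F(v)=v^{-4}\log(1/\psi(v))$ is unbounded on $[t_0,\infty)$. Let $t$ maximise it on $[t_0,k]$, and put $\delta=\psi(t)$. As $k\to\infty$ we have $F(t)\to\infty$ and $\delta\to0$. For $t_0\leq v\leq t/2$, maximality gives
\[
\log(1/\psi(v))\leq(v/t)^4\log(1/\delta)\leq\tfrac1{16}\log(1/\delta).
\]
Lemma \ref{manypeaks} thus provides sample sizes with $n\Delta_1(n)\geq c\sqrt{F(t)}\to\infty$. This finishes the proof of Theorem \ref{main}.\hfill$\square$

\section{Further proofs}

Here $\mathbf S=(S_1,\dots,S_d)$ has characteristic function $\Phi_n(\xi)=\prod_j\varphi_n(\xi_j)$, and $\theta$ is uniform on the unit sphere of $\RR^d$ and independent of $\mathbf S$.

\vspace{3mm}
\noindent\emph{Proof of Lemma \ref{count}.} We may assume that $A$ is non-empty. Let $D=A+A$ and $L=|D+D|$, so that $0\in D=-D$ and $|D|\leq L$. The substitution $x_i=a_i-a_{i+3}$, $y_i=a_i+a_{i+3}$ is injective, so it suffices to count the pairs $x,y\in D^3$ with $x\cdot y=0$. At most $2L^3$ of them have $x=0$ or $y=0$.

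Let $D_+=D\cap(0,\infty)$, and let $\nu(\lambda)\leq L$ be the number of points of $D_+^2$ on the ray of slope $\lambda>0$ from the origin. Suppose that exactly $J$ rays have $\nu(\lambda)\geq k$, where $1\leq k\leq L$. Following \cite{solymosi}, add the points on each of these rays to those on the next one. The sums are distinct points of $(D+D)^2$ lying strictly between the two rays. Hence $(J-1)k^2\leq L^2$, so $J\leq2L^2/k^2$ and
\[
\sum_\lambda\nu(\lambda)^3\leq\sum_{k\leq L}3k^2\cdot2L^2/k^2=6L^3.
\]
For a line $\ell$ through the origin of $\RR^3$, let $w(\ell)\leq L$ be the number of non-zero points of $D^3$ on $\ell$. Then
\[
\sum_\ell w(\ell)^2=\sum_{\lambda\neq0}\#\{x\in D^3\setminus\{0\}:\lambda x\in D^3\}=2\sum_{\lambda>0}\{(2\nu(\lambda)+1)^3-1\}\leq CL^3.
\]
So the number $n_k$ of lines with $k\leq w(\ell)<2k$ is at most $CL^3/k^2$.

Orthogonality of $\ell$ and $\ell'$ is incidence of the point $\ell$ and the line $(\ell')^\perp$ in the real projective plane. By \cite{st}, $n_k$ points and $n_{k'}$ lines have at most $C\{(n_kn_{k'})^{2/3}+n_k+n_{k'}\}$ incidences. Summing over powers of two $1\leq k,k'\leq L$, we bound the number of remaining pairs by
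\[
C\sum_{k,k'}kk'\bigg\{\frac{L^4}{(kk')^{4/3}}+\frac{L^3}{k^2}+\frac{L^3}{k'^2}\bigg\}\leq CL^4.\tag*{$\square$}
\]

\vspace{3mm}
\noindent\emph{Proof of Lemma \ref{fourth}.} In this proof constants depend only on $d$. The function $h(w)=\EE\cos(\theta_1\sqrt w)$ is $1$-Lipschitz on $[0,\infty)$. By rotation invariance, $\EE h(W_d)=\EE\re\Phi_n(\theta)$ and $\EE h(Y_d)=\ee^{-1/2}$. Write $\varphi(v)=1-v^2/2+R(v)+\ii I(v)$, where
\[
R(v)=\EE(\cos vX-1+v^2X^2/2)\in[0,v^2/2],\qquad I(v)=\EE(\sin vX-vX).
\]
As $|\varphi(v)-1|\leq v^2/2$, we have $\Phi_n(\theta)=\ee^{-1/2+A+\ii B}+O(n^{-1})$, with $A=n\sum_jR(\theta_j/\sqrt n)\in[0,1/2]$ and $B=n\sum_jI(\theta_j/\sqrt n)$.

For all real $y$ we have $(\sin y-y)^2\leq Cy^2(\cos y-1+y^2/2)$. Splitting at $|X|=L$ and applying the Cauchy--Schwarz inequality gives
\[
|I(v)|\leq L|v|^3+C\epsilon_L|v|R(v)^{1/2},\qquad\epsilon_L^2=\EE X^2\mathbf 1_{\{|X|>L\}}.
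\]
Thus $B^2\leq CL^2/n+C\epsilon_L^2A$. Fix $L$ so large that the last term is at most $A/2$. Then $\ee^A\cos B\geq1+A-B^2\geq1+A/2-CL^2/n$. The hypothesis now implies that $n\EE A$ is bounded, and hence so is $n^2\EE R(\theta_1/\sqrt n)$. By Fatou's lemma, $\EE\theta_1^4\,\EE X^4/24<\infty$.\hfill$\square$

\vspace{3mm}
\noindent\emph{Proof of Lemma \ref{onepeak}.} All limits are taken along the given sequence. By (i), $|\varphi_n(r)|$ is eventually bounded away from zero. By (i) and \eqref{near0}, eventually $t>2t_0$.

We first find the shape of the peak. Write $\varphi(t)=|\varphi(t)|\ee^{\ii\vartheta}$ and $\Theta=tX-\vartheta$, so that $\EE(1-\cos\Theta)=1-|\varphi(t)|=O(n^{-1})$. The real part of $\ee^{-\ii\vartheta}\varphi'(t)$ is the derivative of $|\varphi|$ at $t$, which is $o(n^{-1/2})$ by (i). Its imaginary part is $-\EE X(1-\cos\Theta)$, which is $O(n^{-3/4})$ by H\"older's inequality. Moreover, $\ee^{-\ii\vartheta}\varphi''(t+v)=-\EE X^2\ee^{\ii\Theta+\ii vX}\to-1$ uniformly for $v=O(n^{-1/2})$. Taylor's formula gives $\varphi(t+\eta/\sqrt n)/\varphi(t)=1-\eta^2/(2n)+o(n^{-1})$, and hence
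\begin{equation}\label{shape}
\varphi_n(r+\eta)/\varphi_n(r)\to\gamma(\eta)\qquad\text{locally uniformly in }\eta.
\end{equation}

Next we build a test function. Let $q=q_0^{(4)}$, where $q_0\geq0$ is smooth, even, non-zero and supported in $[-1/2,1/2]$. Since $\gamma^{(4)}>0$ on this interval, we may normalise so that $\int q\gamma=1$. Put $\delta_0=1/(12\|q\|_1)$ and
\[
g(y)=\int q(\eta)\cos((r+\eta)y)\dd\eta=y^4\hat q_0(y)\cos ry,\qquad h(w)=\EE g(\theta_1\sqrt w).
\]
We claim that
\begin{equation}\label{hnorm}
\sup_{w\geq0}|h^{(j)}(w)|\leq Cr^{j-(d-1)/2},\qquad j=1,2.
\end{equation}
With $D=(2y)^{-1}\mathrm d/\mathrm dy$, we have $h^{(j)}(x^2)=\EE\,\theta_1^{2j}(D^jg)(x\theta_1)$ and, uniformly in $y$,
\[
D^jg(y)=\re\big\{(\ii r/2)^jk_j(y)\ee^{\ii ry}\big\}+O(r^{j-1}),\qquad k_j(y)=y^{4-j}\hat q_0(y).
\]
This proves \eqref{hnorm} for $d=1$. For $d=2$, van der Corput's lemma \cite[Chapter VIII, \S1]{stein} gives
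\[
\bigg|\int_0^\pi\ee^{\ii rx\cos v}f(v)\dd v\bigg|\leq C(rx)^{-1/2}\big(\|f\|_\infty+\|f'\|_1\big),\qquad x>0.
\]
Take $f(v)=\cos^{2j}(v)\,k_j(x\cos v)$. As $k_j$ is a Schwartz function vanishing at $0$, the last bracket is at most $C\min(x,1)\leq C\sqrt x$, and \eqref{hnorm} follows. Extend $h$ affinely to the negative axis as a $C^1$ function. Interpolating between the two bounds in \eqref{hnorm} shows that $c\,r^{(d-1)/2-s}h\in\mathcal H_s$.

By rotation invariance,
\[
\EE h(W_d)=\EE g(\theta\cdot\mathbf S)=\int q(\eta)\,\EE\re\Phi_n((r+\eta)\theta)\dd\eta,
\]
and in the same way $\EE h(Y_d)=O(\gamma(r-1))$. It is therefore enough to show that $\liminf r^{d-1}|\EE h(W_d)|>0$. For $d=1$, \eqref{shape} gives $\EE h(W_1)=\re\varphi_n(r)+o(1)$, and we conclude by (iv).

For $d=2$, the symmetries $\xi\mapsto-\xi$ and $(\xi_1,\xi_2)\mapsto(\xi_2,\xi_1)$ give
\[
\frac{\pi r}2\,\EE h(W_2)=\re\bigg\{\varphi_n(r)\int I(\xi_2)\varphi_n(\xi_2)\dd\xi_2\bigg\},\qquad I(\xi_2)=\int_{|\xi_2|}^\infty q(|\xi|-r)\frac r{|\xi|}\frac{\varphi_n(\xi_1)}{\varphi_n(r)}\dd\xi_1.
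\]
For large $n$, the last integrand vanishes unless $|\xi_2|\leq3r/4$ and $t_0\sqrt n\leq\xi_1\leq r+1$. In that range $|\varphi_n(\xi_1)|\leq2|\varphi_n(r)|$, by (ii) and \eqref{shape}. Since $\partial|\xi|/\partial\xi_1\geq1/\sqrt2$, we get $|I|\leq6\|q\|_1$. By \eqref{shape}, $I(\xi_2)\to1$ for each fixed $\xi_2$.

For $|\xi_2|\leq t_0\sqrt n$ we have $|\varphi_n(\xi_2)|\leq\ee^{-\xi_2^2/8}$, so this range contributes $\sqrt{2\pi}+o(1)$ to $\int I\varphi_n$, by dominated convergence. By (iii), the rest contributes at most $12\|q\|_1\delta_0=1$ in modulus. Using (iv), we obtain
\[
\frac{\pi r}2|\EE h(W_2)|\geq|\varphi_n(r)|\big(\tfrac12\sqrt{2\pi}-1-o(1)\big),
\]
which is eventually bounded away from zero.\hfill$\square$

\vspace{3mm}
\noindent\emph{Proof of Lemma \ref{manypeaks}.} We choose $n$ so that $\varphi_n$ is almost periodic over a long range, deduce a trigonometric expansion for the error, and bound that expansion from below in $L^1$.

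Let $H=\lfloor\delta^{-1/2}\rfloor$ and $K=\lfloor H^{1/100}\rfloor$, and write $\varphi(t)=|\varphi(t)|\ee^{\ii\vartheta}$. By Dirichlet's theorem there is $n\in\{H,2H,\dots,H^2\}$ with $\langle n\vartheta/2\pi\rangle\leq1/H$. Put $r=t\sqrt n$, so that $t_0K^{50}\leq r\leq H^2$. We have
\[
\tfrac12\EE|\ee^{\ii rS_1}-1|^2=1-\re\varphi(t)^n\leq n\delta^2+1-\cos n\vartheta\leq CH^{-2}.
\]
Let $k$ be an integer with $|k|\leq3K$. The last display gives $|\varphi_n(kr+\eta)-\varphi_n(\eta)|\leq CK/H$ for all $\eta$. With \eqref{edge}, this yields $|\varphi_n(kr+\eta)-\gamma(\eta)|\leq CH^{-1/2}$ for $|\eta|\leq K$. For $K\leq|\eta|\leq r/2$, subadditivity, \eqref{near0} and the hypotheses give
\[
\psi_n(kr+\eta)\geq\min\{K/2,\sqrt n\,\delta^{1/16}\}-3K\sqrt n\,\delta\geq K/2-1.
\]
Therefore $\int_{-r/2}^{r/2}|\varphi_n(kr+\eta)-\gamma(\eta)|\dd\eta\leq CKH^{-1/2}$. Let $\Gamma(\eta)=\ee^{-|\eta|^2/2}$ on $\RR^3$ and $\mathcal K=\ZZ^3\cap[-3K,3K]^3$. Taking products, we obtain
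\begin{equation}\label{periodic}
\sum_{k\in\mathcal K}\int_{[-r/2,r/2]^3}|\Phi_n(rk+\eta)-\Gamma(\eta)|\dd\eta\leq CK^4H^{-1/2}\leq1.
\end{equation}

Now let $G(y)=\operatorname{sgn}(y)\{\PP(W_3\leq y^2)-\PP(Y_3\leq y^2)\}$, so that $\int|yG(y)|\dd y=\Delta_1(n)$. Let $\kappa=\rho_{Kr}-\rho_{r/4}$. Then $\hat\kappa$ is supported in $r/4\leq|v|\leq2Kr$, with $|\hat\kappa|\leq1$ and $|\hat\kappa'|\leq C/r$. Since $|G|\leq1$, $\|\kappa\|_1\leq C$ and $\int_{|y|\geq1/2}|\kappa|\leq Cr^{-2}$,
\begin{equation}\label{smoothed}
\int_1^2|G*\kappa(x)|\dd x\leq C\Delta_1(n)+Cr^{-2}.
\end{equation}

Fix $x\in[1,2]$. The function $z\mapsto\int\kappa(x-y)\operatorname{sgn}(y)\mathbf 1_{\{|z|\leq|y|\}}\dd y$ is continuous and integrable on $\RR^3$. At a frequency of modulus $v$, the ball of radius $y$ has Fourier transform $4\pi v^{-3}(\sin yv-yv\cos yv)$, and this expression is odd in $y$. So our function has Fourier transform $\Psi(|\xi|)$, where
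\[
\Psi(v)=4\pi\bigg\{\frac{\hat\kappa(v)\sin xv}{v^3}-\frac1{v^2}\frac{\mathrm d}{\mathrm dv}\big(\hat\kappa(v)\sin xv\big)\bigg\}=-4\pi x\frac{\hat\kappa(v)}{v^2}\cos xv+O(r^{-3}).
\]
In particular $|\Psi|\leq Cr^{-2}$, and $\Psi(v)=0$ for $v>2Kr$. By Fourier inversion,
\[
G*\kappa(x)=(2\pi)^{-3}\int_{\RR^3}\{\Phi_n(\xi)-\Gamma(\xi)\}\Psi(|\xi|)\dd\xi.
\]
By \eqref{periodic} and the Gaussian tail bound, we may replace $\Phi_n(\xi)$ here by $\sum_{k\in\mathcal K}\Gamma(\xi-rk)$, at a cost $O(r^{-2})$. The term $k=0$ then cancels. For $k\neq0$ we have
\[
0\leq|rk+\eta|-r|k|-\eta\cdot k/|k|\leq|\eta|^2/(2r),
\]
and $\hat\kappa(v)/v^2$ has Lipschitz constant $O(r^{-3})$. Hence
\[
\Psi(|rk+\eta|)=-4\pi x\frac{\zeta(|k|/K)}{r^2|k|^2}\cos\big(xr|k|+x\eta\cdot k/|k|\big)+O\big((1+|\eta|^2)r^{-3}\big).
\]
We integrate against $\Gamma(\eta)$, sum over $k$, and use $K^3\leq r$. This gives
\begin{equation}\label{voronoi}
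G*\kappa(x)=-\sqrt{2/\pi}\,x\ee^{-x^2/2}r^{-2}V(x)+O(r^{-2}),\qquad V(x)=\sum_{1\leq l\leq4K^2}a_l\cos(xr\sqrt l),
\end{equation}
where $a_l=\zeta(\sqrt l/K)R_3(l)/l$ and $R_3(l)=\#\{k\in\ZZ^3:|k|^2=l\}$.

It remains to bound $\int_1^2|V|$ from below. The divisor bound for sums of two squares gives $R_3(l)\leq Cl^{3/5}$, so $0\leq a_l\leq Cl^{-2/5}$. Also, $\sum_{L<l\leq2L}R_3(l)\geq cL^{3/2}$ for large $L$. The Cauchy--Schwarz inequality on each dyadic block therefore gives
\[
\Sigma:=\tfrac12\sum_la_l^2\geq c\log K.
\]
We compute moments by grouping the frequencies according to their squarefree parts, as in \cite{hb}. A non-zero sum $\pm\sqrt{l_1}\pm\dots\pm\sqrt{l_m}$, with $m\leq4$ and $l_i\leq4K^2$, is an algebraic integer of degree at most $16$ whose conjugates have modulus at most $8K$. Its own modulus is thus at least $(8K)^{-15}$. For $m=2,4$, the terms with non-zero frequency consequently contribute $O(K^{23}/r)=o(1)$ to $\int_1^2V^m$ as $\delta\to0$. The square roots of the squarefree integers are linearly independent over the rationals, so
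\[
\int_1^2V(x)^m\dd x=\EE\Big(\sum_{q\text{ squarefree}}V_q\Big)^m+o(1),\qquad V_q=\sum_{j\geq1}a_{qj^2}\cos j\Theta_q,
\]
where the $\Theta_q$ are independent and uniform on $[0,2\pi]$. The $V_q$ are independent and centred, and their variances add up to $\Sigma$. By the Hausdorff--Young inequality,
\[
\EE V_q^4\leq C\Big(\sum_ja_{qj^2}^{4/3}\Big)^3\leq Cq^{-8/5}\Big(\sum_jj^{-16/15}\Big)^3,
\]
which is summable in $q$. Hence $\int_1^2V^2=\Sigma+o(1)$ and $\int_1^2V^4\leq3\Sigma^2+C$. By H\"older's inequality,
\[
\int_1^2|V|\geq\bigg(\int_1^2V^2\bigg)^{3/2}\bigg(\int_1^2V^4\bigg)^{-1/2}\geq c\sqrt{\log K}.
\]
With \eqref{smoothed} and \eqref{voronoi}, this gives $\Delta_1(n)\geq r^{-2}(c\sqrt{\log K}-C)$. Since $r^2=nt^2$ and $\log K\geq c\log(1/\delta)$, the lemma follows.\hfill$\square$

\vspace{3mm}
\noindent\emph{Proof of Corollary \ref{atoms}.} The atoms of $X$ are $x$, $x+b$ and $x+b\lambda$ for some $x\in\RR$ and $b>0$. From the formula $\psi(t)^2=\EE(1-\cos t\tilde X)$, the quantity $\psi(2\pi v/b)$ lies between two positive multiples of $\langle v\rangle+\langle v\lambda\rangle$. This sum equals $\langle q\lambda\rangle$ when $v$ is an integer $q$. In general it is at least $\langle q\lambda\rangle/(1+|\lambda|)$, where $q$ is an integer nearest to $v$, and it is at least $v$ for $0<v\leq1/2$. So \eqref{Cb} is equivalent to $\inf_{q\geq1}q^{\beta/2}\langle q\lambda\rangle>0$, and the condition in Theorem \ref{main}(c) is equivalent to the third condition of the corollary. Now apply Theorem \ref{main}.\hfill$\square$

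\end{document}
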